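# The Exact Worst-Case Error of Federated TD Learning with Average Rewards: Optimal Stepsizes and a 4/3 Law for the Heterogeneity Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naskar, Thoppe, Koochakzadeh, and Gupta recently showed that federated average-reward TD learning attains a linear speedup with the universal stepsizes $(t+1)^{-\beta}$, up to a heterogeneity gap. Their constants are exponential in a power of the conditioning parameter $\kappa$, and they leave the best $\beta$ open. We show that, for $N$ agents, $T$ rounds, $n$ states, and heterogeneity levels $(\epsilon_p,\epsilon_r)$, the worst-case mean-squared error of their algorithm has order exactly

$$\kappa^2\min\Big\{1,\ \frac{\kappa^{2/(1-\beta)}}{T^2}+\frac{\kappa}{NT}+\big(\epsilon_r+n\epsilon_p\min\{n,\kappa^{1/3}\}\big)^2\Big\}.$$

No estimator of a common parameter can improve the last two terms. In particular, the heterogeneity gap can grow like $\kappa^{4/3}$. It can also grow quadratically in $n$, although the sensitivity of the stationary distribution is only linear in $n$. A universal constant stepsize with tail averaging replaces the $T^{-2}$ term by $e^{-cT/\kappa}$. When $n\ge\ln\kappa$, we prove that no preassigned stepsizes and averaging weights do better, apart from constants.

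## I. Introduction

Federated learning lets many devices train one model while their data stay local. In Federated Reinforcement Learning (FRL), each device interacts with its own Markov Decision Process (MDP). Pooling the devices' updates reduces noise. However, the MDPs usually differ, so a shared model cannot be exact for all of them. The value of collaboration depends on the sizes of these two effects and on the number of rounds needed before the noise reduction becomes visible.

For Temporal-Difference (TD) learning with discounted rewards, Wang et al. [2] proved a linear speedup up to a heterogeneity term. They also showed that the mean dynamics of their algorithm retain a bias. Zhang et al. [3] treated on-policy control under a total-variation notion of heterogeneity.

Naskar et al. [1] considered average rewards. Their algorithm, AvgFedTD(0), combines the model-independent stepsizes $(t+1)^{-\beta}$ with Polyak–Ruppert averaging. Its mean-squared error is at most $C_0/T^2+C_1/(NT)+2H_\theta$, where $H_\theta$ accounts for heterogeneity. A follow-up [4] covers Markovian samples.

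This bound leaves three questions. First, is $H_\theta$ of the right order? Second, which $\beta$ is best? The experiments in [1] favor small $\beta$, yet $C_0$ and $C_1$ blow up as $\beta\to0$, and [1] poses the choice as an open problem. Third, could entirely different universal stepsizes do better?

Several other works are close to these questions. Constant universal stepsizes with averaging are well understood for discounted single-agent TD [5]–[8], and our convergence proof adapts their second-moment argument. Tian et al. [9] improve the dependence on conditioning in single-agent average-reward evaluation. Lower bounds against acceleration are known for discounted problems [10], [11]. They cover adaptive methods, but need at least as many states as iterations. Personalized methods [12], [13] avoid the heterogeneity gap by keeping one parameter per agent. To our knowledge, none of these works determines the order of the gap or the worst-case error of AvgFedTD(0).

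In this work, we answer all three questions with matching upper and lower bounds. The main construction joins two oppositely oriented cycles by a path. The path turns a small change in transition probabilities into an imbalance between the cycles, and the cycles turn that imbalance into a large rotation of the TD solution. A matching inequality for flows shows that nothing worse can happen. The same construction rules out acceleration by preassigned stepsizes using only logarithmically many states.

Section II describes the model and Section III states the results. Section IV derives them from five lemmas, which are proved in Section V. Section VI gives a numerical example and Section VII concludes.

## II. Setup and Problem Formulation

We use the model of [1], with rewards scaled so that $R_{\max}=1$. Agent $i\in[N]$ has a finite MDP $(\mathcal S,\mathcal A,\mathcal R_i,\mathcal P_i)$. A common policy $\mu$ induces a transition matrix $P_i$ and a mean-reward vector $R_i$. The feature matrix $\Phi\in\mathbb R^{|\mathcal S|\times d}$ has rows $\phi(s)^\top$, and $\|\cdot\|$ is the Euclidean or operator norm. The assumptions are those of [1].

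- **$\mathcal A_1$ (Ergodicity).** Every $P_i$ is irreducible and aperiodic.
- **$\mathcal A_2$ (Heterogeneity).** For given $\epsilon_p\in[0,1)$ and $\epsilon_r\ge0$, and all $i,j,s,a$ and $s'\ne s$,
$$|\mathcal R_i(s,a)-\mathcal R_j(s,a)|\le\epsilon_r,\qquad|\mathcal P_i(s'|s,a)-\mathcal P_j(s'|s,a)|\le\epsilon_p\mathcal P_i(s'|s,a).$$
- **$\mathcal A_3$ (Rewards).** $|\mathcal R_i(s,a)|\le1$.
- **$\mathcal A_4$ (Features).** $\Phi$ has full column rank, $\|\Phi\|\le1$, and the all-ones vector is not in its range.

Let $d_i$ be the stationary distribution of $P_i$ and $D_i=\operatorname{diag}(d_i)$. Define

$$A_i=\Phi^\top D_i(I-P_i)\Phi,\qquad b_i=\Phi^\top D_iR_i,\qquad v_i=\Phi^\top d_i,\qquad r_i^*=d_i^\top R_i.$$

Let $A,b,v,r^*$ be their averages over $i$, and put $g_i=b_i-v_ir_i^*$ and $g=b-vr^*$. The local and federated TD solutions are $\theta_i^*=A_i^{-1}g_i$ and $\theta^*=A^{-1}g$.

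In round $t$, agent $i$ observes $s_t^i\sim d_i$, $a_t^i\sim\mu(\cdot|s_t^i)$, $\hat s_t^i\sim\mathcal P_i(\cdot|s_t^i,a_t^i)$, and the reward $R_t^i=\mathcal R_i(s_t^i,a_t^i)$. Samples are independent across agents and rounds.

Let $\mathcal I$ be the class of all $N$-agent instances that satisfy $\mathcal A_1$–$\mathcal A_4$ and

$$|\mathcal S|\le n,\qquad u^\top A_iu\ge\|u\|^2/\kappa\quad\text{for all }i\text{ and }u.$$

As in [1], the goal is a single vector that is close to every $\theta_i^*$. We therefore measure an estimator by

$$\operatorname{Err}(\hat\theta)=\sup_{\mathcal I}\ \max_{i\in[N]}\ \mathbb E\|\hat\theta-\theta_i^*\|^2 .$$

Throughout, $N\ge2$, $T\ge1$, $n\ge24$, and $\kappa\ge160$. The positive constants $c,C$, and those implicit in $\asymp$, may change from line to line. They are absolute, except that they may depend on $\beta$ when a stepsize exponent $\beta$ is involved.

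## III. Algorithms and Main Results

AvgFedTD(0), started from $\theta_0=0$ and $r_0=0$, is the recursion

$$\begin{aligned}\theta_{t+1}&=\theta_t+\frac{\beta_t}{N}\sum_{i}\big[R_t^i-r_t+(\phi(\hat s_t^i)-\phi(s_t^i))^\top\theta_t\big]\phi(s_t^i),\\ r_{t+1}&=r_t+\frac1{t+1}\Big(\frac1N\sum_iR_t^i-r_t\Big),\end{aligned}\tag{1}$$

with output $\bar\theta_T=\frac1T\sum_{t<T}\theta_t$. For $\beta\in(0,1)$ it uses $\beta_t=(t+1)^{-\beta}$. We also allow $\beta=0$, by which we mean $\beta_t\equiv1/2$. In that case, $\tilde\theta_T$ denotes the average of $\theta_t$ over $\lfloor T/2\rfloor\le t<T$.

More generally, a *linear scheme* runs (1) with arbitrary real stepsizes and outputs $\sum_{t\le T}\lambda_t\theta_t$ for arbitrary real weights $\lambda_t$. These numbers may depend on $(N,T,n,\kappa,\epsilon_p,\epsilon_r)$, but on nothing else.

Finally, let

$$\Gamma=\epsilon_r+n\epsilon_p\min\{n,\kappa^{1/3}\},\qquad K=\max\{\|A^{-1}\|,\ \max_i\|A_i^{-1}\|\}.$$

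The constant $K$ is called $C_{A,\mathrm{inv}}$ in [1]. On $\mathcal I$, we have $K\le\kappa$.

**Theorem III.1 (Heterogeneity gap).**

(i) *Every instance satisfying $\mathcal A_1$–$\mathcal A_4$ obeys, for all $i$,*
$$\|\theta^*-\theta_i^*\|\le K\min\big\{2,\ 2\epsilon_r+52|\mathcal S|\epsilon_p\min\{|\mathcal S|,K^{1/3}\}\big\}.$$

(ii) *Some instance in $\mathcal I$, with one action and two features, has $\|\theta_1^*-\theta_2^*\|\ge c\kappa\min\{1,\Gamma\}$.*

**Theorem III.2 (Exact error of AvgFedTD(0)).** *For every $\beta\in[0,1)$,*
$$\operatorname{Err}(\bar\theta_T)\asymp\kappa^2\min\Big\{1,\ \frac{\kappa^{2/(1-\beta)}}{T^2}+\frac\kappa{NT}+\Gamma^2\Big\}.$$

**Theorem III.3 (Limits of improvement).**

(i) *Every estimator, even one that sees all $NT$ raw samples, satisfies*
$$\operatorname{Err}(\hat\theta)\ge c\kappa^2\min\Big\{1,\ \frac\kappa{NT}+\Gamma^2\Big\}.$$

(ii) *If $n\ge\ln\kappa$, every linear scheme satisfies*
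$$\operatorname{Err}(\hat\theta)\ge c\kappa^2\min\Big\{1,\ e^{-CT/\kappa}+\frac\kappa{NT}+\Gamma^2\Big\}.$$

(iii) *The universal stepsize $1/2$ with tail averaging achieves*
$$\operatorname{Err}(\tilde\theta_T)\le C\kappa^2\min\Big\{1,\ e^{-cT/\kappa}+\frac\kappa{NT}+\Gamma^2\Big\}.$$

**Remark III.4.** The gap bound $\sqrt{H_\theta}$ of [1] has order $K\epsilon_r+K^2\min\{1,|\mathcal S|\epsilon_p\}$. Theorem III.1(i) reduces the second term by a factor of order at least $K^{2/3}$ on every instance. By part (ii), the worst-case gap per unit of small $\epsilon_p$ is of order $n^2\kappa$ when $n\le\kappa^{1/3}$, and $n\kappa^{4/3}$ otherwise.

**Remark III.5.** Theorem III.2 answers the open question of [1] in the worst-case sense. The exponent $\beta$ affects only the order of the burn-in time $\kappa^{1/(1-\beta)}$, so the best choice is the endpoint $\beta=0$. This agrees with the experiments in [1].

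The theorems also locate the end of the linear speedup. Table I lists the number of rounds needed for $\operatorname{Err}\le\delta\kappa^2$, when $C\Gamma^2\le\delta\le c$ and $n\ge\ln\kappa$.

**Table I.** Worst-case iteration complexity, up to constants.

| Method | Rounds needed | Speedup is linear for $N$ up to |
|---|---|---|
| AvgFedTD(0), exponent $\beta$ | $\kappa^{1/(1-\beta)}\delta^{-1/2}+\kappa/(N\delta)$ | $\kappa^{-\beta/(1-\beta)}\delta^{-1/2}$ |
| Best linear scheme, attained by $\tilde\theta_T$ | $\kappa\ln(1/\delta)+\kappa/(N\delta)$ | $1/(\delta\ln(1/\delta))$ |

## IV. Proof of Main Results

We start with two elementary facts. Write $\|u\|_i^2=u^\top A_iu$ and $\|u\|_A^2=u^\top Au$. Since $s_t^i$ and $\hat s_t^i$ have the same law, we have the standard Dirichlet-form identity

$$\|u\|_i^2=\tfrac12\,\mathbb E\big[\big((\phi(s_t^i)-\phi(\hat s_t^i))^\top u\big)^2\big]\le\|u\|^2.\tag2$$

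Next, $g_i$ is the covariance of the reward and the feature vector at agent $i$, and $g$ is the same covariance at a uniformly random agent. Hence $\|g_i\|,\|g\|\le1$, and

$$\|\theta_i^*\|,\ \|\theta^*\|\le K,\qquad\|\theta_i^*\|_i^2=g_i^\top\theta_i^*\le K,\qquad\|\theta^*\|_A^2\le K.\tag3$$

A *circulation* is a real function $H$ on ordered pairs of distinct states such that $\sum_{s'}H(s,s')=\sum_{s'}H(s',s)$ for every $s$. Put $\|H\|_1=\sum|H(s,s')|$ and, for $x,y\in\mathbb R^{\mathcal S}$,

$$\mathcal B_H(x,y)=\sum_{s\ne s'}H(s,s')\,x(s)\,(y(s)-y(s')),\qquad\mathcal E_H(x)=\frac12\sum_{s\ne s'}|H(s,s')|(x(s)-x(s'))^2.$$

It is classical that flows made of short cycles satisfy a sector inequality; see [14]. Our first lemma also handles long cycles, using the fact that they carry little flow.

**Lemma IV.1.** *For every circulation $H$ and every $L>0$,*
$$|\mathcal B_H(x,y)|\le\Big[(L+2)\sqrt{\mathcal E_H(x)}+\mathbf 1_{\{L<|\mathcal S|\}}\,\|x\|\sqrt{\|H\|_1/L}\Big]\sqrt{2\mathcal E_H(y)}.$$

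The second lemma supplies the hard instances. Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathbf i$. For $m\ge4$, let $\zeta_m=(1-e^{-2\pi\mathbf i/m})/(16m)$. Then

$$\operatorname{Re}\zeta_m=\frac{\sin^2(\pi/m)}{8m}\ge\frac1{2m^3},\qquad\frac{\operatorname{Im}\zeta_m}{\operatorname{Re}\zeta_m}=\cot\frac\pi m\in\Big[\frac m4,\frac m\pi\Big].\tag4$$

**Lemma IV.2.** *Let $\ell\ge1$ and $m\ge4$ be integers. Let $q\in(0,\frac14]$, $p_\pm\in(0,\frac12]$, $|h|\le1/\ell$, and $\gamma\in[0,1]$. There is a one-action MDP with $2\ell+2m+1$ states and two features that satisfies $\mathcal A_1,\mathcal A_3,\mathcal A_4$ and has the following properties.*

1. *An agent with this MDP has $r_i^*=0$ and $g_i=\gamma/(2Z)$, and $A_i$ is multiplication by*
$$z=Z^{-1}\big(q/4+p_+e^{h\ell}\zeta_m+p_-e^{-h\ell}\bar\zeta_m\big).\tag5$$
2. *The number $Z\in[5,10]$ depends only on $\ell$ and $|h|$. It equals $5$ when $\ell=1$ and $h=0$.*
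3. *The states and features depend only on $(\ell,m)$. The reward is $\gamma$ times a fixed function with values in $\{0,\pm1\}$.*
4. *Replacing $h$ by $-h$ multiplies each off-diagonal transition probability by a factor in $[e^{-|h|},e^{|h|}]$.*

The remaining lemmas concern the finite-time terms. Put $T_0=\kappa^{1/(1-\beta)}$.

**Lemma IV.3.** *On every instance in $\mathcal I$,*
$$\mathbb E\|\bar\theta_T-\theta^*\|^2\le C\kappa^2\min\Big\{1,\frac{T_0^2}{T^2}+\frac\kappa{NT}\Big\},\qquad\mathbb E\|\tilde\theta_T-\theta^*\|^2\le C\kappa^2\min\Big\{1,e^{-cT/\kappa}+\frac\kappa{NT}\Big\}.$$

**Lemma IV.4.** *Every estimator has $\operatorname{Err}(\hat\theta)\ge c\kappa^2\min\{1,\kappa/(NT)\}$. Moreover, $\operatorname{Err}(\bar\theta_T)\ge c\kappa^2\min\{1,T_0^2/T^2\}$.*

**Lemma IV.5.** *If $n\ge\ln\kappa$, every linear scheme has $\operatorname{Err}(\hat\theta)\ge c\kappa^2e^{-CT/\kappa}$.*

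The five lemmas are proved in Section V. We now deduce the theorems.

*Proof of Theorem III.1(i).* Set $\eta=4|\mathcal S|\epsilon_p$ and $L=\min\{|\mathcal S|,K^{1/3}\}$. Since $\|A\|\le2$, we have $L\ge2^{-1/3}$. The bound $2K$ follows from (3). It remains to prove the bound $K(2\epsilon_r+13\eta L)$, and we may assume $\eta\le1/2$, because otherwise $13\eta L>2$.

We first recall the entrywise perturbation bound of [15], which is also used in [1], [2]. By the Markov chain tree theorem [16], $d_i(s)$ is proportional to a sum, over spanning trees directed to $s$, of products of $|\mathcal S|-1$ off-diagonal entries of $P_i$. Let $F_i(s,s')=d_i(s)P_i(s,s')$ for $s\ne s'$. By $\mathcal A_2$, $F_i$ and $F_j$ have the same support, and the ratios $d_j/d_i$ and $F_j/F_i$ lie in $[e^{-\eta/2},e^{\eta/2}]\subset[1-\eta,1+\eta]$.

It follows that $\|b-b_i\|$ and $|r^*-r_i^*|$ are at most $\epsilon_r+\eta$, and that $\|v-v_i\|\le\eta$. Therefore $\|g-g_i\|\le2\epsilon_r+3\eta$. Also, $H=\frac1N\sum_jF_j-F_i$ is a circulation with $|H|\le\eta F_i$.

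Let $e$ be a unit vector in the direction of $\theta^*-\theta_i^*$, and let $u=A^{-\top}e$. Since $A(\theta^*-\theta_i^*)=g-g_i-(A-A_i)\theta_i^*$,

$$\|\theta^*-\theta_i^*\|=u^\top(g-g_i)-\mathcal B_H(\Phi u,\Phi\theta_i^*).$$

We have $\|\Phi u\|\le\|u\|\le K$. By (2) and $\eta\le1/2$, we also have $\|u\|_i^2\le2\|u\|_A^2=2u^\top e\le2K$. Together with (3), this gives

$$\mathcal E_H(\Phi u)\le2\eta K,\qquad\mathcal E_H(\Phi\theta_i^*)\le\eta K,\qquad\|H\|_1\le\eta.$$

Consequently,

$$\begin{aligned}\|\theta^*-\theta_i^*\|&\overset{(a)}\le K(2\epsilon_r+3\eta)+\eta K\Big[2L+4+\mathbf 1_{\{L<|\mathcal S|\}}\sqrt{2K/L}\Big]\\&\overset{(b)}\le K(2\epsilon_r+13\eta L).\end{aligned}$$

Step (a) is Lemma IV.1. Step (b) uses $L\ge2^{-1/3}$ and the fact that $K=L^3$ whenever $L<|\mathcal S|$. ∎

*Proof of Theorem III.1(ii).* Apply Lemma IV.2 with

$$\ell=\lfloor n/5\rfloor,\quad m=\min\{\ell,\lfloor(\kappa/2)^{1/3}\rfloor\},\quad q=\frac{40}\kappa,\quad p_\pm=\frac1{2\kappa\cosh(h\ell)\operatorname{Re}\zeta_m}.$$

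These values are admissible: $m\ge4$, $q\le1/4$, and $p_\pm\le m^3/\kappa\le1/2$ by (4). There are at most $4\ell+1\le n$ states. By (5),

$$z=\frac{11+\mathbf i\tau}{Z\kappa},\qquad\theta_i^*=\frac{\gamma\kappa}{2(11+\mathbf i\tau)},\qquad\text{where }\tau=\tanh(h\ell)\cot\frac\pi m.$$

In particular, $\operatorname{Re}z\ge1/\kappa$, as $\mathcal I$ requires.

First take $\gamma=1$ and $h_0=\min\{\epsilon_p/2,1/(\ell m)\}$. Give agent 1 the parameter $h=h_0$ and all other agents $h=-h_0$. Since $e^{h_0}\le1+\epsilon_p$, Assumption $\mathcal A_2$ holds. By (4) and $x/2\le\tanh x\le x$ on $[0,1]$, agent 1 has $h_0\ell m/8\le\tau\le1$. Thus

$$\|\theta_1^*-\theta_2^*\|=\frac{\kappa\tau}{121+\tau^2}\ge c\kappa\min\big\{1,\ n\epsilon_p\min\{n,\kappa^{1/3}\}\big\}.$$

Next take $h=0$. Give agent 1 the parameter $\gamma=1$ and all other agents $\gamma=1-\min\{1,\epsilon_r\}$. Then $\|\theta_1^*-\theta_2^*\|=\kappa\min\{1,\epsilon_r\}/22$. One of these two instances proves the claim. ∎

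*Proof of Theorems III.2 and III.3.* On $\mathcal I$, Theorem III.1(i) gives $\|\theta^*-\theta_i^*\|\le C\kappa\min\{1,\Gamma\}$. Both upper bounds now follow from Lemma IV.3 and the triangle inequality.

Every vector $\hat\theta$ satisfies $\|\hat\theta-\theta_1^*\|^2+\|\hat\theta-\theta_2^*\|^2\ge\frac12\|\theta_1^*-\theta_2^*\|^2$. Hence Theorem III.1(ii) gives $\operatorname{Err}(\hat\theta)\ge c\kappa^2\min\{1,\Gamma^2\}$ for every estimator. Lemmas IV.4 and IV.5 give the other terms, one at a time. Averaging the applicable inequalities yields each of the stated lower bounds. ∎

## V. Proofs of Technical Results

*Proof of Lemma IV.1.* Suppose first that $H\ge0$. By repeatedly removing a cycle from its support, write $H=\sum_\sigma w_\sigma\mathbf 1_\sigma$ with simple directed cycles $\sigma$ and weights $w_\sigma>0$. Then $\sum_\sigma w_\sigma|\sigma|=\|H\|_1$.

The increments of $y$ around a cycle sum to zero. We may therefore subtract any constant $c_\sigma$ from $x$ on the cycle $\sigma$. By Cauchy–Schwarz,

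$$\mathcal B_H(x,y)^2\le2\mathcal E_H(y)\sum_\sigma w_\sigma\sum_{s\in\sigma}(x(s)-c_\sigma)^2.$$

If $|\sigma|\le L$, let $c_\sigma$ be the value of $x$ at one vertex of $\sigma$. Every vertex is within $|\sigma|/2$ edges of that one, so

$$\sum_{s\in\sigma}(x(s)-c_\sigma)^2\le\frac{L^2}2\sum_{(s,s')\in\sigma}(x(s)-x(s'))^2.$$

These cycles contribute at most $L^2\mathcal E_H(x)$ to the double sum.

If $|\sigma|>L$, let $c_\sigma=0$. Such cycles exist only when $L<|\mathcal S|$, and their total weight is at most $\|H\|_1/L$. They contribute at most $\|x\|^2\|H\|_1/L$. This proves the inequality for $H\ge0$, with $L$ in place of $L+2$.

For general $H=H^+-H^-$, reverse the negative edges by setting $H'(s,s')=H^+(s,s')+H^-(s',s)$. This is a nonnegative circulation with $\mathcal E_{H'}=\mathcal E_H$ and $\|H'\|_1=\|H\|_1$. Moreover,

$$|\mathcal B_H(x,y)-\mathcal B_{H'}(x,y)|=\Big|\sum_{s\ne s'} H^-(s,s')(x(s)-x(s'))(y(s)-y(s'))\Big|\le2\sqrt{\mathcal E_H(x)\mathcal E_H(y)}.$$

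The lemma follows. ∎

*Proof of Lemma IV.2.* The state space has three parts:

- a path $-\ell,\dots,\ell$;
- two directed cycles $\{(\pm,k):k\in\mathbb Z_m\}$, where $(\pm,0)$ is identified with the endpoint $\pm\ell$;
- two states $o_1,o_2$ attached to $0$.

Let $\omega=e^{2\pi\mathbf i/m}$. The features vanish on the path, and

$$\phi(o_1)=\frac12,\qquad\phi(o_2)=\frac{\mathbf i}2,\qquad\phi(\pm,k)=\frac{\omega^{\pm k}-1}{\sqrt{8m}}.$$

Since $\sum_k|\omega^k-1|^2=2m$, the Frobenius norm of $\Phi$ is $1$. The states $o_1,o_2$ give full rank, and $\phi(0)=0$ excludes the all-ones vector. Thus $\mathcal A_4$ holds. The reward is $\gamma$ at $o_1$, $-\gamma$ at $0$, and zero elsewhere.

To define the dynamics, give weight $w(s)=1$ to $0,o_1,o_2$, weight $1/m$ to each cycle state, and weight $1/\ell$ to the remaining path states. Define a flow $G$ by

- $G=1/(8(\ell+m))$ in both directions on each path edge;
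- $G=q$ in both directions between $0$ and each of $o_1,o_2$;
- $G=p_\pm/m$ from $(\pm,k)$ to $(\pm,k+1)$.

All other values of $G$ are zero. Let the height $\chi$ equal $k$ at the path state $k$, equal $\pm\ell$ on the cycle $\pm$, and equal $0$ at $o_1,o_2$. For $s\ne s'$, set

$$P(s,s')=\frac{G(s,s')}{w(s)}\,e^{h(\chi(s')-\chi(s))/2}.$$

Each path move has probability at most $e^{1/2}/8<1/4$. Hence the off-diagonal entries of every row sum to less than one, and we put the remainder on the diagonal. The chain is irreducible and aperiodic. Properties 3 and 4 are immediate.

Let $d(s)=w(s)e^{h\chi(s)}/Z$, with normalizing constant

$$Z=3+2\cosh(h\ell)+\frac2\ell\sum_{k=1}^{\ell-1}\cosh(hk).$$

Since $3+4\cosh1<10$, Property 2 holds. The flow

$$F(s,s')=d(s)P(s,s')=Z^{-1}G(s,s')\,e^{h(\chi(s)+\chi(s'))/2}$$

is constant along each cycle and symmetric on all other edges. It is therefore a circulation, so $d$ is stationary. This gives $r_i^*=0$ and $g_i=d(o_1)\gamma\phi(o_1)=\gamma/(2Z)$.

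It remains to compute

$$A_i\theta=\sum_{s\ne s'}F(s,s')\,\phi(s)\,\langle\phi(s)-\phi(s'),\theta\rangle,\qquad\langle a,\theta\rangle=\tfrac12(\bar a\theta+a\bar\theta).$$

Path edges contribute nothing. The edges at $o_1,o_2$ together contribute $q\theta/(4Z)$. Since $\sum_k\omega^k=\sum_k\omega^{2k}=0$, the cycle $+$ contributes

$$\frac{p_+e^{h\ell}}{mZ}\cdot\frac1{16m}\sum_k(\omega^k-1)\big[\omega^{-k}(1-\bar\omega)\theta+\omega^k(1-\omega)\bar\theta\big]=\frac{p_+e^{h\ell}}Z\,\zeta_m\theta.$$

For the cycle $-$, replace $(\omega,h,p_+)$ by $(\bar\omega,-h,p_-)$. Adding the contributions proves (5). ∎

**Remark V.1.** The factor $\min\{|\mathcal S|,K^{1/3}\}$ is caused by non-reversibility. If all chains are reversible, then $H$ is symmetric, $|\mathcal B_H(x,y)|\le\sqrt{\mathcal E_H(x)\mathcal E_H(y)}$, and the factor disappears.

If $\|\Phi\|\le1$ is weakened to $\max_s\|\phi(s)\|\le1$, Theorem III.1 holds with $1/2$ in place of $1/3$. For the upper bound, use Lemma IV.1 with $L=|\mathcal S|$ together with $|\mathcal B_H(x,y)|\le\|x\|_\infty\sqrt{2\|H\|_1\mathcal E_H(y)}$. For the lower bound, use the cycle features $(\omega^{\pm k}-1)/2$. This multiplies $\zeta_m$ by $2m$ and permits any $m\le\sqrt\kappa$.

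For Lemma IV.3, we first need bounds on the individual iterates. Let $\Delta_t=\theta_t-\theta^*$, $\rho_t=r_t-r^*$, $x_t=\mathbb E\|\Delta_t\|^2$, and $y_t=\mathbb E\|\Delta_t\|_A^2$. Note that $y_t\ge x_t/\kappa$. Let $t_0$ be the least $t\ge1$ with $\beta_t\le1/2$; it depends only on $\beta$.

**Lemma V.2.** *On every instance in $\mathcal I$,*

$$x_{t+1}\le x_t-\tfrac12\beta_ty_t+80\kappa\beta_t^2/N\qquad(t\ge t_0),\tag6$$

$$x_t\le C\kappa^2\big(e^{-t^{1-\beta}/(12\kappa)}+\beta_t/N\big)\qquad(t\ge0).\tag7$$

*Furthermore, $\sum_{t<T}y_t\le C\kappa T$ whenever $T\ge T_0$.*

*Proof.* Define

$$\hat A_t=\frac1N\sum_i\phi(s_t^i)(\phi(s_t^i)-\phi(\hat s_t^i))^\top,\qquad\hat v_t=\frac1N\sum_i\phi(s_t^i),$$

$$\xi_t=\frac1N\sum_i(R_t^i-r^*)\phi(s_t^i)-\hat A_t\theta^*.$$

These are independent of the past and have means $A$, $v$, and $0$. The update (1) becomes

$$\Delta_{t+1}=\Delta_t-\beta_t(\hat A_t\Delta_t+\hat v_t\rho_t-\xi_t).$$

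By (2), (3), Jensen's inequality, and independence across agents,

$$\mathbb E\|\hat A_tu\|^2\le2\|u\|_A^2,\qquad\mathbb E\|(\hat A_t-A)u\|^2\le\frac{2\|u\|_A^2}N,\qquad\mathbb E\|\xi_t\|^2\le\frac{2+4\|\theta^*\|_A^2}N\le\frac{6\kappa}N.\tag8$$

For $t\ge1$, $r_t$ is an average of $Nt$ independent rewards and has mean $r^*$. Hence $\mathbb E\rho_t^2\le1/(Nt)\le2\beta_t/N$. For $t\ge t_0$, we obtain

$$\begin{aligned}x_{t+1}&=x_t-2\beta_ty_t-2\beta_t\mathbb E[\rho_tv^\top\Delta_t]+\beta_t^2\,\mathbb E\|\hat A_t\Delta_t+\hat v_t\rho_t-\xi_t\|^2\\&\overset{(a)}\le x_t-2\beta_ty_t+\beta_t\Big(\frac{y_t}4+\frac{8\kappa\beta_t}N\Big)+\beta_t^2\Big(\frac52y_t+\frac{70\kappa}N\Big).\end{aligned}$$

Step (a) uses (8) and the inequalities $2|\rho|\|\Delta\|\le\|\Delta\|^2/(4\kappa)+4\kappa\rho^2$ and $\|u+u'\|^2\le\frac54\|u\|^2+5\|u'\|^2$. Since $\beta_t\le1/2$, this proves (6).

The stepsizes are nonincreasing, so iterating (6) gives

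$$x_t\le e^{-(t-k)\beta_t/(2\kappa)}x_k+160\kappa^2\beta_k/N\qquad(t\ge k\ge t_0).\tag9$$

We always have $\|\theta_{t+1}\|\le3\|\theta_t\|+2$. By (2) and (3), it follows that $x_t\le C\kappa^2$ and $y_t\le C\kappa$ for $t\le2t_0$. This proves (7) for such $t$. Taking $k=t_0$ in (9) shows that $x_t\le C\kappa^2$ for all $t$. Taking $k=\lceil t/2\rceil$ then proves (7) for $t>2t_0$, because $t-k\ge t/3$, $\beta_t\ge t^{-\beta}/2$, and $\beta_k\le2\beta_t$.

Finally, divide (6) by $\beta_t/2$ and sum by parts to get

$$\sum_{t<T}y_t\le C\kappa T+\frac{2\sup_tx_t}{\beta_{T-1}}\le C(\kappa T+\kappa^2T^\beta).$$

For $T\ge T_0$ we have $\kappa T^\beta\le T$, which gives the last claim. ∎

*Proof of Lemma IV.3.* By (7) and convexity, both errors are at most $C\kappa^2$. We may therefore assume $T\ge T_0$.

Let $k=0$ for $\bar\theta_T$ and $k=\lfloor T/2\rfloor$ for $\tilde\theta_T$. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The usual averaging identity, also used in [1], reads

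$$A\sum_{t=k}^{T-1}\Delta_t=B-v\sum_{t=k}^{T-1}\rho_t+\sum_{t=k}^{T-1}M_{t+1},\qquad B=\sum_{t=k}^{T-1}\frac{\Delta_t-\Delta_{t+1}}{\beta_t},$$

where $M_{t+1}=\xi_t-(\hat A_t-A)\Delta_t-(\hat v_t-v)\rho_t$ is a martingale difference.

By Minkowski's inequality, $\|\sum\rho_t\|_{L^2}\le\mathbf 1_{\{k=0\}}+2\sqrt{T/N}$. By (8) and $|\rho_t|\le2$, we have $\mathbb E\|M_{t+1}\|^2\le3(6\kappa+2y_t+4)/N$. Lemma V.2 then gives $\|\sum M_{t+1}\|_{L^2}\le C\sqrt{\kappa T/N}$. The root-mean-square error of the average is thus at most

$$\frac{2\kappa}T\Big(\|B\|_{L^2}+\mathbf 1_{\{k=0\}}+C\sqrt{\kappa T/N}\Big).\tag{10}$$

If $\beta=0$, then $B=2(\Delta_k-\Delta_T)$ and $T\ge T_0=\kappa$. By (7),

$$\|B\|_{L^2}\le C\kappa e^{-k/(24\kappa)}+C\sqrt{\kappa T/N}.$$

Substituting into (10) proves both claims for $\beta=0$.

If $\beta>0$, then $k=0$ and $B=\Delta_0-T^\beta\Delta_T+\sum_{t=1}^{T-1}((t+1)^\beta-t^\beta)\Delta_t$. Put $f(t)=\exp(-(t/T_0)^{1-\beta}/24)$. Then

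$$\begin{aligned}\|B\|_{L^2}&\overset{(a)}\le C\kappa\Big[1+T^\beta f(T)+\int_0^\infty t^{\beta-1}f(t)\,dt+\sqrt{T^\beta/N}\Big]\\&\overset{(b)}\le C\kappa\Big[T_0^\beta+\sqrt{T^\beta/N}\Big]\overset{(c)}\le C\Big[T_0+\sqrt{\kappa T/N}\Big].\end{aligned}$$

Step (a) uses (7) and $(t+1)^\beta-t^\beta\le\beta t^{\beta-1}$. Step (b) rescales $t$ by $T_0$. Step (c) uses $\kappa T_0^\beta=T_0$ and $\kappa T^\beta\le T$. Substituting into (10) finishes the proof. ∎

Both remaining proofs use homogeneous instances with $r^*=0$. On such instances, $\mathbb Er_t=0$ for all $t$, so

$$\mathbb E\theta_{t+1}=\mathbb E\theta_t+\beta_t(g-A\,\mathbb E\theta_t).\tag{11}$$

*Proof of Lemma IV.4.* Give every agent the two-state chain that switches state with probability $a$, with features $(1,0)$ and rewards $(1,-1)$. Then $A=a/2$, $r^*=0$, $g=1/2$, and $\theta^*=1/a$. This instance lies in $\mathcal I$ when $2/\kappa\le a<1$.

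The first claim is a standard two-point argument, similar to the one behind the cubic horizon dependence in [17]. Take $a_0=2/\kappa$ and $a_1=(1+\delta)a_0$, where $\delta=\frac12\min\{1,\sqrt{\kappa/(NT)}\}$. The two solutions differ by at least $\kappa\delta/3$. The Kullback–Leibler divergence between the laws of the data is at most

$$NT\,\frac{(a_1-a_0)^2}{a_0(1-a_0)}\le\frac{4NT\delta^2}\kappa\le1.$$

By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$. Under one of the two models, any estimator therefore errs by at least $\kappa\delta/6$ with probability at least $(1-2^{-1/2})/2$. This proves the first claim.

For the second claim, take $a=a_0$. By (11),

$$\mathbb E\Delta_t=-\frac\kappa2\prod_{k<t}\Big(1-\frac{\beta_k}\kappa\Big)<0.$$

The product is at least $1-t^{1-\beta}/((1-\beta)\kappa)$, which is at least $1/2$ for $t\le cT_0$. Averaging over $t<T$ gives $|\mathbb E\bar\theta_T-\theta^*|\ge\frac\kappa4\min\{1,cT_0/T\}$. Jensen's inequality finishes the proof. ∎

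*Proof of Lemma IV.5.* By (11), $\mathbb E\hat\theta=Q(A)g$, where $Q$ is a real polynomial of degree less than $T$ that does not depend on the instance. Let $\Pi(z)=1-zQ(z)$.

We use the classical maximum-principle method for bounding polynomial iterations from below; see [18]. The task specific to our setting is to realize a suitable curve of eigenvalues within $\mathcal I$. Let $\nu=12/n\le1/2$ and $c_0=10^{-6}$. Using principal branches, define

$$\psi(x)=\frac1\kappa-\frac{c_0}x\big[(1-x)^{1+\nu}+(1-x)^{3/2}\big],\qquad0<|x|\le1.$$

*Step 1: realizing the curve.* Fix $x\ne1$ with $|x|=1$, and write $1-x=\varrho e^{-\mathbf i\varphi}$ with $\varrho\in(0,2]$ and $|\varphi|<\pi/2$. Since $-(1-x)/x=1-\bar x=\varrho e^{\mathbf i\varphi}$,

$$W:=\psi(x)-\frac1\kappa=c_0\big[\varrho^{1+\nu}e^{\mathbf i(1-\nu)\varphi}+\varrho^{3/2}e^{\mathbf i\varphi/2}\big].$$

For $a\in[0,1]$, we have $\cos((1-a)\varphi)\ge\sin(a\pi/2)\ge a$. Therefore,

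$$\operatorname{Re}W\ge c_0\big(\nu\varrho^{1+\nu}+\tfrac12\varrho^{3/2}\big),\qquad|W|\le c_0(\varrho^{1+\nu}+\varrho^{3/2})\le3c_0\varrho.$$

So $\Lambda=|W|/\operatorname{Re}W$ satisfies $1\le\Lambda\le\min\{1/\nu,\,6\varrho^{-1/2}\}$. Choose $m=\lceil4\Lambda\rceil\in[4,5\Lambda]$. By (4),

$$|\operatorname{Im}W|<\cot(\pi/m)\operatorname{Re}W,\qquad m^3\operatorname{Re}W\le125\Lambda^2|W|\le13500\,c_0<\frac1{20}.$$

These two inequalities and (4) show that

$$p_\pm=\frac52\Big(\frac{\operatorname{Re}W}{\operatorname{Re}\zeta_m}\pm\frac{\operatorname{Im}W}{\operatorname{Im}\zeta_m}\Big)\in\big(0,\tfrac12\big].$$

Give every agent the MDP of Lemma IV.2 with these $m$ and $p_\pm$, and with $\ell=1$, $h=0$, $\gamma=1$, and $q=20/\kappa$. Then $z=\psi(x)$, $\operatorname{Re}z\ge1/\kappa$, and $g=1/10$. The number of states is $2m+3\le10/\nu+3\le n$. The instance thus lies in $\mathcal I$, and the bias of $\hat\theta$ on it has norm $|\Pi(z)|/(10|z|)$. Hence

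$$|\Pi(\psi(x))|\le10\,|\psi(x)|\sqrt{\operatorname{Err}(\hat\theta)}\qquad\text{for all }|x|=1,\tag{12}$$

where the case $x=1$ follows by continuity.

*Step 2: locating a zero of $\psi$.* On $(0,1]$, the function $\psi$ is real and continuous. It tends to $-\infty$ at $0$ and is positive at $1$. Let $x_*\in(0,1)$ be a zero, and put $D=(1-x_*)/x_*$. Then $D(1-x_*)^\nu\le1/(c_0\kappa)$.

If $1-x_*\le1/\kappa$, then $D\le2/\kappa$. Otherwise, $(1-x_*)^\nu\ge\kappa^{-\nu}\ge e^{-12}$, because $n\ge\ln\kappa$. In both cases, $D\le C/\kappa$.

*Step 3: the maximum principle.* Since $\deg\Pi\le T$, the function

$$J(x)=\frac{x^T\,\Pi(\psi(x))}{1/\kappa+1-x}$$

is analytic in the open unit disc and continuous on its closure. On the unit circle, $\operatorname{Re}(1-x)\ge0$, so

$$|\psi(x)|\le1/\kappa+|1-x|\le2\,|1/\kappa+1-x|.$$

By (12), $|J|\le20\sqrt{\operatorname{Err}(\hat\theta)}$ on the circle, and hence at $x_*$. Since $\Pi(0)=1$ and $x_*=1/(1+D)$,

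$$20\sqrt{\operatorname{Err}(\hat\theta)}\ge J(x_*)\ge\frac{e^{-DT}}{1/\kappa+D}\ge c\kappa e^{-CT/\kappa}.$$

Squaring proves the lemma. ∎

## VI. A Numerical Example

The experiments in [1] use $100$ states and $\epsilon_p\ge0.1$, with randomly generated MDPs. The worst case at this size can be read off from (5) without simulation.

Take $\ell=m=24$, which gives $97$ states. Let $p_+=p_-$, $\gamma=1$, and $h=\pm\ln1.01$. The two MDPs have identical rewards and satisfy $\mathcal A_2$ with $\epsilon_p=0.01$. Their TD solutions have equal norms. As $q\to0$, the angle between them tends to

$$2\arctan\big(\tanh(24\ln1.01)\cot(\pi/24)\big)\approx2\arctan(1.78)\approx121^\circ.$$

For small $q$, every common parameter therefore has relative error above $85\%$ for one of the two agents.

## VII. Conclusions

We determined the worst-case error of AvgFedTD(0) for every stepsize exponent, jointly in $N$, $T$, $\kappa$, $n$, $\epsilon_p$, and $\epsilon_r$. Its noise and heterogeneity terms are optimal among all estimators of a common parameter. Its transient term can be improved, and a universal constant stepsize with tail averaging is optimal among linear schemes when $n\ge\ln\kappa$.

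Our finite-time results assume independent samples, as in [1]. The lower bound on the transient does not cover stepsizes or preconditioners chosen from the data or the features, and we have not identified the constant in its exponent. The corresponding exact rates under Markovian sampling are not addressed here.
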